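\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}

\begin{document}

\begin{abstract}
We determine how fast a formal safety guarantee deteriorates as a network grows. Areas and lines come from a finite library of smooth, possibly multivariable models. The topology is arbitrary, apart from a bound on the total line weight at each area. We introduce \emph{contracts of order $p$}, which are frequency-wise inequalities for two areas and one line, and prove that they are complete: a contract exists exactly when the linearised network equations are uniformly invertible in $\ell^p$. The supremal order $1/\alpha$ then fixes the scaling. Suppose that the linearised networks have uniformly subexponential Euclidean growth, and that disturbances and outputs are not decoupled from the lines. On horizons that are large multiples of $\ln N$, the worst peak output of $N$ linearised areas grows with exponent exactly $\alpha$. For narrow safe bands, the disturbance tolerated by the nonlinear networks decays with the same exponent. Both results hold on the infinite horizon under uniform exponential stability. For lossless frequency networks the contract reduces to one angle per area type, and we evaluate it on an area of the New England 39-bus system.
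\end{abstract}

\title[Scaling Exponent of Safety Margins]{The Scaling Exponent of Safety Margins in Heterogeneous Networks: A Local Contract Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Formal controller synthesis is tractable only for models with few states. Simulation functions \cite{GP09,KWL20} extend its reach by bounding the distance $\epsilon$ between the outputs of a system and of a reduced-order model. A specification tightened by $\epsilon$ can then be enforced on the smaller model. For networks this is done one subsystem at a time, and the results are combined by small-gain arguments \cite{RZ18}, dissipativity \cite{ZA18} or assume-guarantee contracts \cite{SGF21}.

These methods leave a gap for closely coupled systems. Small-gain conditions can give bounds independent of the number $N$ of subsystems \cite{SH96,BK18}, but they exclude resonant coupling. Quadratic storage functions allow resonance, but converting total energy into a bound at one subsystem costs a factor $\sqrt N$. It is unclear how much of this factor is real.

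Power networks lie in this gap. Wooding, Lavaei and Soudjani \cite{WLS23} synthesise formal frequency controllers for the three areas of the New England 39-bus Test System (NETS). Their first design assumes that all areas have the same frequency, so that the network inherits the weakest local guarantee. Their second design treats neighbouring frequencies as disturbances, and the error for Area~1 rises from $0.1016$ to $0.1896$. This raises the question of what interconnection must cost as further, different areas are added, and whether local reasoning can find that cost.

Sufficient local conditions for the \emph{stability} of heterogeneous networks are well developed \cite{LV06,PM19,SG26,HL26}. Scaling laws are known for variance and stability in consensus networks \cite{BJMP12,TBS23}. Peng and Liu \cite{PL26} identify the best stability certificate obtainable from given information with a worst case over all systems consistent with it. To our knowledge, the corresponding worst case for peak deviations in heterogeneous networks has not been computed.

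\smallskip
\noindent\textbf{Original Contributions.} We consider a finite library of areas and lines, with bounded total line weight at each area. Ports may be vector-valued, and lines may be lossy or non-reciprocal, so no modal decomposition is available.
\begin{enumerate}
\item We prove that a two-area inequality is necessary and sufficient for uniform $\ell^p$ invertibility over all topologies (Theorem~\ref{thm:complete}).
\item Under a baseline stability assumption and a non-degeneracy assumption, we prove that these inequalities give the exact exponent of the worst peak output on horizons of order $\ln N$ (Theorem~\ref{thm:linear}). No other method can certify a smaller exponent for the same class of networks.
\item Under the same assumptions, this exponent governs the disturbance that the nonlinear networks tolerate within a narrow safe band (Theorem~\ref{thm:nonlinear}).
\item For lossless frequency networks we solve the inequality explicitly. When the areas are stable, have secondary control and pass the test of order two, we also remove the horizon restriction for the linearised model (Theorem~\ref{thm:power}).
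\end{enumerate}

Several ideas are borrowed. The dependence of spectra on $p$ for graphs of exponential growth is classical; see \cite{BHK13}. Proving multipliers lossless by separation follows robust control \cite{MT93}. Our passage from norms to traces resembles the Berger--Wang theorem \cite{BW92}, and the nonlinear step follows the scheme of Guo and Strauss \cite{GS95}. The main new step turns any failure of an $\ell^p$ bound into a finite amplifier that can be cascaded with an arbitrarily small loss of exponent.

Sections~\ref{sec:prel} and~\ref{sec:spec} give the model and the problem. Contracts are introduced in Section~\ref{sec:contracts}, the scaling laws are stated in Section~\ref{sec:scaling}, and Section~\ref{sec:power} treats frequency networks. Section~\ref{sec:conc} concludes. Proofs and numerical data are in the appendices.

\section{Notations and Preliminaries}\label{sec:prel}

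We write $|\cdot|$ for the Euclidean norm and for cardinality, and $\langle y,y'\rangle=\bar y^Ty'$. For a vector with one block per area, $\|y\|_p=(\sum_i|y_i|^p)^{1/p}$, and the induced norm has the same symbol. Positive constants $c,C$ may change from line to line. They never depend on the network or its size.

\begin{definition}[Subsystems and lines]
A \emph{library} has finitely many area types $a$, each with a budget $\kappa_a>0$ and dynamics
\[
\Sigma^a:\quad \dot x=g_a(x,v,w),\qquad y=C_ax\in\mathbb R^{m_a},\qquad f=F_ax .
\]
Here $v,w$ are the external and internal disturbances, $y$ is the internal output, and $f$ is the monitored output. The library also has finitely many kinds of line, each with two ends $e,\bar e$. An end $e$ has an area type $a(e)$ and a flow map $\phi_e(y,y')$. All $g_a$ and $\phi_e$ are $C^2$ and vanish at the origin.
\end{definition}

\begin{definition}[Interconnected systems]
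A \emph{network} is a finite set of areas joined by finitely many weighted lines. A line with ends $e,\bar e$ and weight $T\ge0$ joins distinct areas $i,j$ of types $a(e),a(\bar e)$. It adds $T\phi_e(y_i,y_j)$ to $w_i$ and $T\phi_{\bar e}(y_j,y_i)$ to $w_j$. The weights at an area of type $a$ sum to at most $\kappa_a$.
\end{definition}

Local feedback is part of $g_a$. Write the linearisations as $A_ax+G_av+S_aw$ and $L_ey+L_e'y'$. A symbol without its type index denotes the block-diagonal matrix over all areas. The linearised network has $w=Ly$ and
\[
\dot\x=\A\x+\G v,\qquad \A=A+SLC,\quad \G=G .
\]
The budgets bound the absolute row and column sums of $L$, so $\|L\|_p$ and $\|\A\|_p$ are uniformly bounded. We call $s\in\CC$ \emph{regular} if it is not an eigenvalue of any $A_a$, and then put
\begin{gather*}
P_a(s)=C_a(s-A_a)^{-1}S_a,\qquad H_a(s)=C_a(s-A_a)^{-1}G_a,\\
J_a(s)=F_a(s-A_a)^{-1}S_a,\qquad M(s)=I-P(s)L .
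\end{gather*}
The network equations at $s$ are $M(s)y=H(s)v$.

\smallskip
\noindent\textbf{Running Case Study.} We use the linear model of Area~1 of NETS from \cite{WLS23}, with its governors and secondary control but without the additional interface feedback designed there. The signal $w$ is the imported power, $f$ is the frequency deviation, and $y$ is its integral. The budget is the total tie-line strength that this area has in NETS.

\section{Safety Specifications}\label{sec:spec}

All networks start at rest. We study the invariance specification
\[
\psi_{\tau,\delta}:=\bigwedge_i\Box^{\tau}\big[\,|f_i|\le\delta\,\big],
\]
where $\Box^\tau$ means throughout $[0,\tau]$. Two quantities describe it:
\begin{itemize}
\item $\epsilon(N,\tau)$ is the supremum of $|f_i(t)|$ over $t\le\tau$, all linearised networks with at most $N$ areas, and all disturbances with $|v_j(t)|\le1$;
\item $d_{\max}(N,\tau,\delta)$ is the supremum of the $d\in[0,1]$ such that, in every nonlinear network with at most $N$ areas, the solution exists and satisfies $\psi_{\tau,\delta}$ whenever $|v_j(t)|\le d$.
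\end{itemize}

\begin{assumption}\label{as:stab}
For each $\gamma>0$ there is $C_\gamma$ such that $\|e^{t\A}\|_2\le C_\gamma e^{\gamma t}$ for all networks and all $t\geq 0$.
\end{assumption}

\begin{assumption}\label{as:nondeg}
For each type and all but finitely many $s$, we have $\ran P_a(s)\subseteq\ran H_a(s)$ and $\ker J_a(s)\subseteq\ker P_a(s)$.
\end{assumption}

Assumption~\ref{as:stab} permits the neutral angle mode of a power network. Assumption~\ref{as:nondeg} holds, for instance, if $v$ is added to $w$ and $f=y$. For scalar signals it holds whenever $H_a$ and $J_a$ are not identically zero.

\begin{problem}
From the library alone, find the exponents with which $\epsilon$ grows and $d_{\max}$ decays in $N$.
\end{problem}

\begin{remark}
The state of an area may include a reduced-order model, connected through linear interface functions. Put the abstract input into $v$ and let $f$ be the output mismatch. Then $\epsilon(N,\tau)$ is the least simulation error valid for all these networks. Our lower bounds therefore apply to every robust simulation function for such interfaces, whenever the two assumptions hold.
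\end{remark}

\section{Contracts of Order $p$}\label{sec:contracts}

Fix a regular $s$. For an end $e$ with $a=a(e)$, put
\[
K_e^0=P_a(s)L_e,\qquad K_e=P_a(s)L'_e,\qquad r_e(y,y')=y/\kappa_a-K_e^0y-K_ey' .
\]
With sums over the line ends at an area $i$ of type $a$,
\begin{equation}\label{eq:split}
(My)_i=\Big(1-\sum T/\kappa_a\Big)y_i+\sum T\,r_e(y_i,y_j).
\end{equation}

\begin{definition}[Contracts]
Let $2\le p<\infty$. A \emph{contract of order $p$ at $s$} consists of continuous maps $\Xi_a:\CC^{m_a}\to\CC^{m_a}$, with $\Xi_a(\zeta y)=|\zeta|^{p-2}\zeta\,\Xi_a(y)$ for $\zeta\in\CC$, such that
\begin{gather}
\re\langle\Xi_a(y),y\rangle>0\qquad(y\ne0),\label{eq:C1}\\
\re\langle\Xi_{a(e)}(y),r_e(y,y')\rangle+\re\langle\Xi_{a(\bar e)}(y'),r_{\bar e}(y',y)\rangle>0\qquad((y,y')\ne0)\label{eq:C2}
\end{gather}
for every type $a$ and every end $e$.
\end{definition}

This is a quantitative, dissipativity-type contract. An area may run a deficit on a line, on the assumption that its neighbour guarantees a larger surplus. Neither the topology nor $N$ appears.

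\begin{theorem}[Completeness]\label{thm:complete}
Let $s$ be regular and $2\le p<\infty$. A contract of order $p$ exists at $s$ if and only if
\begin{equation}\tag{$B_p$}
M(s)\text{ is invertible for all networks, and }\sup_{\text{networks}}\|M(s)^{-1}\|_p<\infty .
\end{equation}
\end{theorem}

Wherever a contract of order two exists, define
\[
\alpha(s)=\inf\{1/p:\ \text{a contract of order $p$ exists at }s\}.
\]
Assumption~\ref{as:stab} holds exactly when every $s$ with $\re s>0$ is regular and has a contract of order two; see (F2) in Appendix~\ref{app:proofs}. In that case the \emph{exponent of the library} is
\[
\alpha=\sup_{\re s>0}\alpha(s)\in[0,\tfrac12].
\]

\section{Scaling of the Guarantees}\label{sec:scaling}

A contract of order $p$ gives a peak bound proportional to $N^{1/p}$. The following two lemmas show that nothing better is possible. For a block matrix $X$ and sets $U,V$ of areas, each set of a single type, put $X_{UV}=|U|^{-1}\sum_{i\in U,j\in V}X_{ij}$. By H\"older's inequality,
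\begin{equation}\label{eq:avg}
\|X_{UV}\|\le\|X\|_p\,(|V|/|U|)^{1/p}.
\end{equation}
We write $\Gamma=M^{-1}$.

\begin{lemma}[Amplifier]\label{lem:amp}
Let $s$ be regular, with a contract of order two and $\alpha(s)>0$. There is an integer $\ell\geq1$ with the following property. Suppose that $(B_p)$ holds at $s$ and $0<1/q<\alpha(s)$, and put $\Delta=1/p-1/q$. Then, for arbitrarily large integers $R$, there are a network, an end $e$, and sets $U,V$ of areas of types $a(\bar e),a(e)$ with
\[
|V|=R|U|,\qquad |\tr(K_e\Gamma_{UV})|\ge cR^{1/p-\ell\Delta},
\]
where $c$ does not depend on $R$.
\end{lemma}

\begin{lemma}[Cascade]\label{lem:casc}
Let $s_0$ be regular, with a contract of order two, and let $0<\eta<\alpha(s_0)$. For each $s$ near $s_0$ there is $\lambda>\alpha(s_0)-\eta$ with the following property. For all large $N$, there are a network of at most $N$ areas, with degrees bounded independently of $N$, a vector $\hat y$ and an area $o$ such that
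\[
\|M(s)\hat y\|_\infty\le CN^{-\lambda},\qquad (M(s)\hat y)_o=0,\qquad|\hat y_o|\ge c .
\]
Moreover, $M(s)\hat y\in\ran P(s)$, and $\|\hat y\|_{q}\le C_q$ for every $q>1/\lambda$.
\end{lemma}

If $(B_p)$ holds at this $s$, then $c\le CN^{1/p-\lambda}$, so $\alpha(s)\ge\lambda$. Under Assumption~\ref{as:stab} it follows that
\begin{equation}\label{eq:axis}
\alpha(\ii\omega)\le\alpha\quad\text{whenever $\ii\omega$ is regular and has a contract of order two.}
\end{equation}

We call the library \emph{uniformly exponentially stable} if $\|e^{t\A}\|_2\le Ce^{-\gamma t}$ for some $\gamma>0$ and all networks.

\begin{theorem}[Peak output]\label{thm:linear}
Let Assumptions~\ref{as:stab} and~\ref{as:nondeg} hold, and let $\eta>0$.
\begin{itemize}
\item[(a)] For every $\Lambda>0$ and all large $N$, we have $\epsilon(N,\Lambda\ln N)\le N^{\alpha+\eta}$. For a uniformly exponentially stable library, the horizon can be infinite.
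\item[(b)] If $\alpha>0$, there is $\Lambda$ such that $\epsilon(N,\Lambda\ln N)\ge N^{\alpha-\eta}$ for all large $N$. This occurs on networks of bounded degree, under simultaneous unit steps in one disturbance channel of some of the areas.
\end{itemize}
\end{theorem}

\begin{theorem}[Nonlinear safety margin]\label{thm:nonlinear}
Let Assumptions~\ref{as:stab} and~\ref{as:nondeg} hold, and let $\eta>0$.
\begin{itemize}
\item[(a)] For all $\Lambda,\delta>0$ and all large $N$, we have $d_{\max}(N,\Lambda\ln N,\delta)\ge N^{-\alpha-\eta}$. For a uniformly exponentially stable library, the horizon can be infinite.
\item[(b)] There are $\Lambda,\delta>0$ such that $d_{\max}(N,\Lambda\ln N,\delta)\le N^{-\alpha+\eta}$ for all large $N$.
\end{itemize}
\end{theorem}

In parts (b), the degree bound, $\Lambda$ and $\delta$ may depend on $\eta$. The conclusions persist for longer horizons and narrower bands.

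\begin{remark}\label{rem:reserve}
Suppose that $v_i$ is replaced by $v_i+u_i$ in the linear model, with $|u_i|\le\bar u<1$. The input $u$ may come from saturating storage or from any symbolic or centralised controller. The worst peak is still at least $(1-\bar u)\epsilon(N,\tau)$. Indeed, choose $v$ to maximise a linear functional of $f_i(t)$; then $u$ can cancel at most the fraction $\bar u$ of that maximum. Reserves smaller than the disturbance therefore cannot lower the exponent.
\end{remark}

\section{Lossless Frequency Networks}\label{sec:power}

Now let $v,w,f$ be scalar, and let the linearised areas be
\[
\dot{\tilde x}=\tilde A_a\tilde x+\tilde G_av+\tilde S_aw,\qquad\dot y=f=\tilde F_a\tilde x ,
\]
so that $P_a(s)=J_a(s)/s$. Any two types, equal or not, may be joined by a line with flow $\sin(y'-y)$ or $y'-y$. Define
\[
z_a(\omega)=1+\frac{\ii\omega}{\kappa_aJ_a(\ii\omega)} .
\]
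At full budget, $1/z_a$ is the response of the area's frequency to the mean frequency of its neighbours.

\begin{theorem}\label{thm:power}
\emph{(a)} Let $\omega>0$, with $\ii\omega$ regular and all $J_a(\ii\omega)\ne0$, and let $\sigma\in[0,1)$. A contract of order $2/(1-\sigma)$ exists at $\ii\omega$ if and only if there are angles $\varphi_a$ with $c_a:=\re(e^{\ii\varphi_a}z_a)>0$ and
\begin{equation}\label{eq:angle}
c_ac_b\cosh^2u>\sinh^2(\sigma u)+\cos^2\frac{\varphi_a+\varphi_b}{2}\qquad\text{for all $a,b$ and all }u\ge0 .
\end{equation}

For the remaining parts, assume that each $\tilde A_a$ is Hurwitz, $J_a(0)>0$, $J_a$ has no imaginary zeros, and $H_a\not\equiv0$. Assume also that the test in \emph{(a)} is feasible with $\sigma=0$ at every $\omega>0$. Let $\sigma^*$ be the supremum of the $\sigma$ for which it is feasible at every $\omega>0$.

\emph{(b)} Assumptions~\ref{as:stab} and~\ref{as:nondeg} hold, and $\alpha=(1-\sigma^*)/2$. In particular, $\alpha=0$ if and only if $|z_a(\omega)|\ge1$ for all $a$ and $\omega$.

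\emph{(c)} Theorem~\ref{thm:linear}(a) holds on the infinite horizon for step disturbances. It does so for all bounded disturbances if every area has secondary control, meaning $\tilde F_a\tilde A_a^{-1}\tilde G_a=0$.
\end{theorem}

Areas with $\re J_a(\ii\omega)>0$ pass the test at $\sigma=0$ with $\varphi_a=-\pi/2$. Thus \eqref{eq:angle} runs from passivity to small gain as $\sigma$ increases. It cannot be checked one type at a time: the values $z=\ii/2$ and $z=-\ii/2$ each pass with $\sigma=1/2$, but together they fail even with $\sigma=0$.

\smallskip
\noindent\textbf{Running case study (continued).} Appendix~\ref{app:nets} gives $z(3)\approx-0.027+0.312\,\ii$, for which \eqref{eq:angle} fails at $\sigma=0.46$. Consequently, either a network of at most two such areas is already unstable, or $\alpha\ge0.27$. In the latter case, simultaneous unit losses can produce a deviation of at least $N^{0.27-o(1)}$, although no area is more strongly tied than it is in NETS. This is a worst-case statement about large networks, and it makes no claim about the three-area system itself.

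\section{Conclusion}\label{sec:conc}

We showed that two-area contracts characterise uniform $\ell^p$ invertibility for any finite library of areas and lines. Under Assumptions~\ref{as:stab} and~\ref{as:nondeg}, their supremal order gives the exact exponent with which peak guarantees deteriorate, on the horizons stated above. Raising that order is therefore a design target for local controllers. Open directions include wide safe bands in nonlinear networks, the subpolynomial factors, and geographically constrained topologies.

\appendix

\section{Proof of Statements}\label{app:proofs}

We use three elementary facts.

\smallskip
\noindent\textbf{(F1)} By a Neumann series, $(B_p)$ at one point implies $(B_p)$ on a neighbourhood, with a common constant. It therefore holds uniformly on any compact set on which it holds pointwise. By Riesz--Thorin interpolation, the $p$ satisfying $(B_p)$ at a given $s$ form an interval.

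\smallskip
\noindent\textbf{(F2)} At regular $s$,
\begin{gather*}
M^{-1}=I+C(s-\A)^{-1}SL,\\
(s-\A)^{-1}=(s-A)^{-1}+(s-A)^{-1}SLM^{-1}C(s-A)^{-1}.
\end{gather*}
So $(B_p)$ is equivalent to a uniform bound on $\|(s-\A)^{-1}\|_p$. By the Laplace transform, Assumption~\ref{as:stab} gives regularity and $(B_2)$ for $\re s>0$. Conversely, suppose that $(B_p)$ holds for $\re s\ge\gamma$. Integrating $e^{st}(s-\A)^{-1}$ around the part of a large disc to the left of $\re s=\gamma$ gives $\|e^{t\A}\|_p\le Ce^{\gamma t}$.

\smallskip
\noindent\textbf{(F3)} A \emph{grounded line} has its far end held at $y=0$, and its weight $T$ counts towards the budget. Replace each such line by $n$ lines of weight $T/n$ to new areas. The resulting matrix differs from $M\oplus I$ by $O(n^{-1/p}+n^{1/p-1})$ in $\|\cdot\|_p$. Hence $(B_p)$ extends, with the same constant, to networks with grounded lines. Their inverses are then approximated arbitrarily well by those of ordinary networks.

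\begin{proof}[Proof of Theorem~\ref{thm:complete}]
\emph{Sufficiency.} By homogeneity and compactness, the left sides of \eqref{eq:C1} and \eqref{eq:C2} are at least $c|y|^p$ and $c(|y|^p+|y'|^p)$. Pair \eqref{eq:split} with $\Xi_a(y_i)$, sum over $i$, and group the two ends of each line. This gives
\[
c\|y\|_p^p\le\re\sum_i\langle\Xi_{a}(y_i),(My)_i\rangle\le C\|y\|_p^{p-1}\|My\|_p ,
\]
where $a$ is the type of $i$. Thus $(B_p)$ holds.

\emph{Necessity.} For each type, add an idle line with zero flows that joins the type to itself. This creates no new matrices $M$, and makes \eqref{eq:C1} a case of \eqref{eq:C2}. Suppose that no contract exists, and fix $0<\rho<1/2$.

For each type choose finitely many unit vectors $u_k$ and a continuous partition of unity $\chi_k$ on $\CC^{m_a}\setminus\{0\}$. Choose them so that $\chi_k$ is invariant under nonzero complex scalars and
\[
\chi_k(y)>0\ \Longrightarrow\ |y-\langle u_k,y\rangle u_k|\le\rho|y| .
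\]
Different types use different labels $k$. Consider the candidates
\[
\Xi_a(y)=\sum_k\chi_k(y)\,|\langle u_k,y\rangle|^{p-2}\langle u_k,y\rangle\,\xi_k,\qquad \xi_k\in\CC^{m_a}.
\]
For each $(e,y,y')$ with $|y|^p+|y'|^p=1$, the left side of \eqref{eq:C2} is a real-linear functional of $(\xi_k)$. These functionals form a compact set, and no $(\xi_k)$ makes them all positive. By separation, a finite convex combination of them vanishes.

Regard each term of this combination as a weighted line with end values $y,y'$. Split it in the proportions $\chi_k(y)\chi_{k'}(y')$ and label the ends by $k,k'$. An end with value zero is neither split nor labelled. We obtain finitely many ends $h$, with weights $\mu_h=\mu_{\bar h}>0$ and values $y_h$. Let $\mathcal H$ be the set of labelled ends, and put $\zeta_h=\langle u_{k(h)},y_h\rangle\ne0$ for $h\in\mathcal H$. The vanishing of the combination means that
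\begin{equation}\label{eq:balance}
\sum_{h:\,k(h)=k}\mu_h|\zeta_h|^p\,\zeta_h^{-1}r_h(y_h,y_{\bar h})=0\qquad\text{for each label }k .
\end{equation}

For $n\in\mathbb Z^{\mathcal H}$ write $\zeta^n=\prod_h\zeta_h^{n_h}$, and let $1_h$ be the $h$-th unit vector. For each line $\{h,\bar h\}$ and each $n\in\{1,\dots,Q\}^{\mathcal H}$, create a bundle of total weight $\mu_h|\zeta^n|^{-p}$, with nominal end values $\zeta^ny_h$ and $\zeta^ny_{\bar h}$. Attach a labelled end $h$ to a class of areas indexed by $(k(h),n+1_h)$, and ground an unlabelled end. Spread each bundle evenly over the areas at its ends. The size of a class is its attached weight divided by its budget. We may treat these sizes as integers: multiplying all weights by a large number and rounding the sizes up respects the budgets and has a vanishing effect on the ratio estimated below.

Give the areas of class $(k,n)$ the value $\zeta^nu_k$, and call the resulting vector $y$. Actual and nominal end values differ by a relative error of at most $\rho$. Hence $\|y\|_p^p\ge cQ^{|\mathcal H|}$.

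All budgets are full, so $(My)_i$ is $\kappa_a$ times the weighted mean of the $r_h$ over the ends attached to the class of $i$. Suppose that the class $(k,n)$ receives every end labelled $k$. With nominal values this mean is a multiple of \eqref{eq:balance}, and so vanishes. By Jensen's inequality, such classes contribute at most $C\rho^pQ^{|\mathcal H|}$ to $\|My\|_p^p$ in total. There are $O_\rho(Q^{|\mathcal H|-1})$ other classes, and each contributes at most $C$. Here $c$ and $C$ do not depend on $\rho$. Letting $Q\to\infty$ and then $\rho\to0$ makes $\|My\|_p/\|y\|_p$ arbitrarily small. By (F3), $(B_p)$ fails.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
\emph{Step 1: from norms to traces.} Apply (F3) to a single area with grounded lines. The matrices
\[
D_a(T)=\Big(I-\sum_{e:\,a(e)=a}T_eK_e^0\Big)^{-1},\qquad T_e\ge0,\quad\sum T_e\le\kappa_a ,
\]
therefore exist and are bounded. They are rational in $T$, so those with $\sum T_e\le\kappa_a/2$ have the same linear span. Every network has $M=D^{-1}-K$, where $D$ is block diagonal with blocks $D_a(T)$ and the blocks of $K$ are weighted sums of the $K_e$. Thus $\Gamma=(I-DK)^{-1}D$.

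Take an input copy and an output copy of each $\CC^{m_a}$, and form the direct sum of all copies. Let $D_a(T)$ map the input copy of $a$ to its output copy. Let $K_e$ map the output copy of $a(\bar e)$ to the input copy of $a(e)$. Let $\mathcal B$ be the matrix algebra generated by these maps and the projections onto the copies. Since $(I-DK)^{-1}$ is a polynomial in $DK$, every block $\Gamma_{ij}$ lies in $\mathcal B$.

Choose a basis of $\mathcal B$ consisting of products of generators, using only weights with $\sum T_e\le\kappa_a/2$. For a basis element $W$, the trace $\tr(W\Gamma_{ij})$ can be nonzero only if $W$ maps an output copy to an input copy, that is,
\begin{equation}\label{eq:word}
W=K_{e_1}D_2K_{e_2}\cdots D_kK_{e_k},
\end{equation}
and $i,j$ have types $a(\bar e_k),a(e_1)$. Let $\ell\ge1$ bound the lengths $k$ that occur.

Choose $p_1\in(p,q)$ with $1/p_1<\alpha(s)$, so that $(B_{p_1})$ fails by Theorem~\ref{thm:complete}. We claim that for some basis element $W$ the scalar matrices $(\tr(W\Gamma_{ij}))_{ij}$ are not uniformly bounded on $\ell^{p_1}$.

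Suppose otherwise. The set $\mathcal R=\{X\in\mathcal B:\tr(WX)=0\text{ for all }W\in\mathcal B\}$ is an ideal. Its elements are nilpotent, because all their positive powers have trace zero. Since $\mathcal B$ is finite-dimensional, $\mathcal R^n=0$ for some $n$. Apply a fixed linear projection with kernel $\mathcal R$ to each block of $\Gamma$, and call the result $\Gamma_0$. The projection is a linear function of the traces, so $\Gamma_0$ is uniformly bounded on $\ell^{p_1}$. Now
\[
(I-DK)(I+\Gamma_0K)=I-X,\qquad X=(I-DK)(\Gamma-\Gamma_0)K .
\]
The first identity shows that $X$ is uniformly bounded. The second shows that its blocks lie in $\mathcal R$, so $X^n=0$. Hence $\Gamma=(I+\Gamma_0K)\sum_{j<n}X^jD$ is uniformly bounded on $\ell^{p_1}$, a contradiction.

\emph{Step 2: from vectors to sets.} We use the interpolation theorem of Stein and Weiss \cite{SW59} in the following form. Suppose that a scalar matrix $(t_{ij})$ satisfies
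\[
\Big|\sum_{i\in U,j\in V}t_{ij}\Big|\le C|U|^{1-1/r}|V|^{1/r}
\]
for all $U,V$ and for $r=p,q$. Then its $\ell^{p_1}$ norm is bounded in terms of $C,p,p_1,q$ only.

For the matrices found in Step~1, this estimate holds uniformly at $r=p$. It therefore fails to hold uniformly at $r=q$. So there are networks and sets, of the types stated after \eqref{eq:word}, with $R=|V|/|U|$ and $R^{-1/q}|\tr(W\Gamma_{UV})|\to\infty$. By \eqref{eq:avg}, $R\to\infty$. Adding isolated areas to $V$ rounds $R$ up to an integer without changing $\Gamma_{UV}$. We may thus assume that $|\tr(W\Gamma_{UV})|\ge R^{1/q}$.

\emph{Step 3: building $W$ into the network.} If $k=1$ we are done. Otherwise, attach to each area of $U$ a path of new areas numbered $k,k-1,\dots,2$. Area $l$ sits at the end $e_l$ of a line of weight $\rho$ from its predecessor, and carries the grounded lines that define $D_l$. Multiply the old weights by $1-\rho/\min_a\kappa_a$. For small $\rho$ all budgets are respected. Let $U'$ be the set of areas numbered~$2$.

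The new matrix is the direct sum of $M$ and the blocks $D_l^{-1}$, plus a perturbation of $\ell^p$ norm $O(\rho)$. The perturbation moves at most one step along the paths. In the Neumann series for the new inverse $\Gamma'$, the first term that leads from $V$ to $U'$ therefore has order $k-1$. With \eqref{eq:avg}, this gives
\[
\tr(K_{e_1}\Gamma'_{U'V})=\rho^{k-1}\big(\tr(W\Gamma_{UV})+O(\rho R^{1/p})\big).
\]
Take $\rho=c_0R^{-\Delta}$ with $c_0$ small. The modulus is then at least $cR^{1/p-k\Delta}\ge cR^{1/p-\ell\Delta}$. Finally, remove the grounded lines by (F3).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:casc}]
Let $m=\max_am_a$. Apply Lemma~\ref{lem:amp} at $s_0$, with $p,q$ chosen so that $\ell(m+2)\Delta<\eta/2$. Put $\beta=cR^{-\ell\Delta}$, with the constant of that lemma, and $\rho=\beta^{m+1}$. Until $R$ is fixed, constants are independent of $R$.

Modify the amplifier as follows. Add a grounded line of weight $\rho$ with end $e$ at each area of $V$, and one with end $\bar e$ at each area of $U$. Scale the old weights by $1-O(\rho)$ to make room, and replace $s_0$ by any $s$ with $|s-s_0|\le\rho$. These changes alter $\Gamma$ by $O(\rho)$ in $\|\cdot\|_p$. From now on $\Gamma$ is the modified inverse. For large $R$, the matrix
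\[
Z=R^{-1/p}\,\Gamma_{UV}K_e
\]
satisfies $\|Z\|\le C$ and $|\tr Z|\ge\beta/2$. It thus has an eigenvalue $t_0$ with $|t_0|\ge\beta/(2m)$.

\emph{The cascade.} Arrange copies of the amplifier as a rooted $R$-ary tree, with $R^k$ copies at stage $k$. The set $V$ of a copy has as many areas as the sets $U$ of its children together. Join these two groups by all possible lines, of weight $\rho/|V|$, with the end $e$ in $V$. These lines replace the grounded lines. We look for a solution equal to $\zeta^ky^0$ on each copy at stage $k$. If $y_U,y_V$ are the means of $y^0$ over $U,V$, the equations at an interior stage are
\begin{equation}\label{eq:y0}
y^0=\Gamma\big(\rho\zeta\,\mathbf 1_VK_ey_U+\rho\zeta^{-1}\mathbf 1_UK_{\bar e}y_V\big).
\end{equation}
Take means, and substitute $\zeta=R^{-1/p}/(\rho t)$ and $y_V=\rho\zeta y'$. We obtain
\begin{align*}
t\,y_U&=Zy_U+\rho^2t\,\Gamma_{UU}K_{\bar e}y',\\
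y'&=\Gamma_{VV}K_ey_U+\rho^2t\,R^{1/p}\Gamma_{VU}K_{\bar e}y' .
\end{align*}
By \eqref{eq:avg}, the matrices $\Gamma_{UU}$, $\Gamma_{VV}$ and $R^{1/p}\Gamma_{VU}$ are bounded. Eliminating $y'$ leaves $(t-Z-\rho^2E(t))y_U=0$, where $E$ is holomorphic and bounded on $|t|\le2\|Z\|$. The determinant of this system is $\det(t-Z)+O(\rho^2)$.

Some circle about $t_0$, with radius between $|t_0|/4$ and $|t_0|/2$, stays at distance $c\beta$ from all eigenvalues of $Z$. On this circle $|\det(t-Z)|\ge c\beta^m$, which dominates $\rho^2$. By Rouch\'e's theorem, the system has a solution with $y_U\ne0$ and $\beta/(4m)\le|t|\le C$. Formula \eqref{eq:y0} then defines a nonzero $y^0$ with the required means. Writing $|\zeta|=R^{-\lambda}$, we have for large $R$
\[
1/p>\lambda\ge1/p-\ell(m+2)\Delta-O(1/\ln R)>\alpha(s_0)-\eta .
\]
Fix such an $R$.

\emph{Truncation.} Keep the stages $0,\dots,n$, where $n$ is maximal subject to there being at most $N$ areas. Then $R^n\ge cN$, and degrees are bounded. Let $y$ be the restricted solution. We have $My=r'+r''$, where $r'$ is a fixed vector on stage $0$ and $r''$ is supported on stage $n$. The vector $r''$ comes from the deleted lines, so $r''\in\ran P(s)$ and $\|r''\|_\infty\le C|\zeta|^n\le CN^{-\lambda}$.

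Put $\hat y=y-M^{-1}r'$. Then $M\hat y=r''$, and $\|\hat y-y\|_p\le C$ by $(B_p)$. On stage $k$, the vector $y$ has $\ell^p$ norm $R^{k(1/p-\lambda)}\|y^0\|_p$, which tends to infinity with $k$. So $\hat y$ has norm at least $1$ on some stage $k_0$ independent of $N$. That stage has a fixed number of areas, and one of them serves as $o$. Finally, for any exponent $q'>1/\lambda$, a geometric series bounds $\|y\|_{q'}$. Since $q'>p$, the norm $\|\hat y\|_{q'}$ is bounded too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Call $p\geq2$ \emph{admissible} if $p=2$ or $1/p>\alpha$. For such $p$, Theorem~\ref{thm:complete}, (F1) and (F2) give
\begin{equation}\label{eq:semi}
\|e^{t\A}\|_p\le C_{p,\gamma}e^{\gamma t}\qquad\text{for every }\gamma>0 .
\end{equation}
For a uniformly exponentially stable library, $(B_2)$ holds on the imaginary axis, and so does $(B_p)$ by \eqref{eq:axis}. Then \eqref{eq:semi} holds for some $\gamma<0$, by (F1) and (F2).

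(a) We have $|f_i(t)|\le CN^{1/p}\int_0^t\|e^{t'\A}\|_p\,dt'$. Take $1/p<\alpha+\eta/2$ and $\gamma\Lambda<\eta/2$. If $\gamma<0$, the integral is bounded for all $t$.

(b) Choose $s_0$ with $\re s_0>0$ and $\alpha(s_0)$ close to $\alpha$. Lemma~\ref{lem:casc} then gives $\lambda>\max\{\alpha-\eta/2,\alpha/2\}$ at a point $s$ with $\gamma:=\re s>0$, where the inclusions of Assumption~\ref{as:nondeg} hold. Solve $H(s)\hat v=M(s)\hat y$ blockwise with minimal norm, and set $\hat\x=(s-A)^{-1}(G\hat v+SL\hat y)$. Then $C\hat\x=\hat y$, and hence $s\hat\x=\A\hat\x+\G\hat v$. Since $\hat v_o=0$, we have $\hat y_o=P_a(s)(L\hat y)_o$ and $\hat f_o=J_a(s)(L\hat y)_o$. The kernel inclusion now gives
\begin{equation}\label{eq:mode}
|\hat f_o|\ge c,\qquad\|\hat v\|_\infty\le CN^{-\lambda},\qquad\|\hat\x\|_q+\|\hat v\|_q\le C_q\quad(q>1/\lambda).
\end{equation}

Let $\Psi(t)$ be the step response matrix from $v$ to $f_o$, and let $|\Psi(t)|_1$ be the sum of the moduli of its entries. Then $\hat f_o=s\int_0^\infty e^{-st}\Psi(t)\hat v\,dt$, so
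\[
\int_0^\infty e^{-\gamma t}|\Psi(t)|_1\,dt\ge cN^\lambda .
\]
By Assumption~\ref{as:stab}, $|\Psi(t)|_1\le C\sqrt Ne^{\gamma t/2}$. The times $t>\gamma^{-1}\ln N$ therefore contribute at most $C$. So $|\Psi(t)|_1\ge cN^\lambda$ at some $t\le\gamma^{-1}\ln N$. A fixed fraction of this sum comes from entries with one output component, one input channel and one sign. Apply unit steps at the corresponding areas.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
Write the dynamics as $\dot\x=\A\x+\G v+\mathbf n$. While all $|x_i|,|v_i|\le1$, Taylor's theorem gives $|\mathbf n_i|\le C(|x_i|^2+|v_i|^2+\sum T|x_j|^2)$, with the sum over the lines at $i$. By the budgets,
\begin{equation}\label{eq:rem}
\|\mathbf n\|_p\le C\big(\|\x\|_{2p}^2+\|v\|_{2p}^2\big).
\end{equation}

(a) Let $p$ be admissible, $I=1+\int_0^\tau\|e^{t\A}\|_p\,dt$ and $X(t)=\sup_{t'\le t}\|\x(t')\|_p$. For disturbances of size $d\le1$, we have $X\le CI(dN^{1/p}+X^2)$ as long as $X\le1$. If $dN^{1/p}I^2$ is small enough in terms of $\delta$, continuity gives $X\le2CIdN^{1/p}$ on $[0,\tau]$, and $\psi_{\tau,\delta}$ holds. By \eqref{eq:semi}, $I\le N^{\eta/4}$ for $\tau=\Lambda\ln N$ and large $N$. Under uniform exponential stability, $I$ is bounded even for $\tau=\infty$. Taking $1/p<\alpha+\eta/2$ proves (a).

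(b) The claim is trivial if $\alpha=0$. Otherwise take the solution in \eqref{eq:mode}. Since $\lambda>\alpha/2$, there is an admissible $p$ with $2p>1/\lambda$. Multiply the solution by a unit scalar so that $|\re\hat f_o|\ge c$. Put $\tau=(2/\gamma)\ln N$, and for small $b>0$ let
\[
v(t)=b\re\big(e^{s(t-\tau)}\hat v\big),\qquad\x^0(t)=b\re\big(e^{s(t-\tau)}\hat\x\big).
\]
Then $\x^0$ solves the linearised equations, and $\|\x^0(t)\|_{2p}+\|v(t)\|_{2p}\le Cbe^{\gamma(t-\tau)}$. Let $\x$ be the nonlinear solution from rest, and put
\[
X(t)=\sup_{t'\le t}e^{\gamma(\tau-t')/2}\|\x(t')-\x^0(t')\|_p .
\]
Initially $X(0)\le CN^{1/2}e^{-\gamma\tau/2}=CN^{-1/2}$. Use variation of constants, \eqref{eq:rem}, and \eqref{eq:semi} with rate $\gamma/2$. While $X$ is small, we get
\begin{align*}
X(t)&\le CN^{-1/2}+C\int_0^te^{\gamma(\tau-t')/2}\big(b^2e^{2\gamma(t'-\tau)}+X(t)^2e^{\gamma(t'-\tau)}\big)dt'\\
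&\le C\big(N^{-1/2}+b^2+X(t)^2\big).
\end{align*}
By continuity, $X(\tau)\le2C(N^{-1/2}+b^2)$ for small $b$ and large $N$. Hence $|f_o(\tau)|\ge cb-C(N^{-1/2}+b^2)$. Fix $b$ so small that this exceeds $\delta:=cb/2$ for all large $N$. The specification is then violated by a disturbance of size at most $CN^{-\lambda}\le N^{-\alpha+\eta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
(a) Put $p=2/(1-\sigma)$ and $y^*=|y|^{p-2}\bar y$. Here $r_e(y,y')=P_a(\ii\omega)(z_ay-y')$, and each $\Xi_a$ is determined by one complex number. So \eqref{eq:C2} asks for $\xi_a=k_ae^{\ii\varphi_a}$, with $k_a>0$, such that
\begin{equation}\label{eq:Q}
\re\big[\xi_a(z_ay-y')y^*+\xi_b(z_by'-y)y'^*\big]>0 .
\end{equation}
The case $a=b$, $y=y'$ gives \eqref{eq:C1}, and the case $y'=0$ says that $c_a>0$. Otherwise normalise $|y|^p=e^t$ and $|y'|^p=e^{-t}$. Minimising over the relative phase turns \eqref{eq:Q} into
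\[
k_ac_ae^t+k_bc_be^{-t}>|\xi_ae^{\sigma t}+\bar\xi_be^{-\sigma t}| .
\]
Square, divide by $4k_ak_b$, and substitute $u=t+\frac12\ln\frac{k_ac_a}{k_bc_b}$. The condition becomes
\[
c_ac_b\cosh^2u>\sinh^2(\sigma u+\nu_{ab})+\cos^2\frac{\varphi_a+\varphi_b}2\qquad(u\in\mathbb R),
\]
where $2\nu_{ab}=(1-\sigma)\ln(k_a/k_b)-\sigma\ln(c_a/c_b)$. Taking $u$ with the sign of $\nu_{ab}$ yields \eqref{eq:angle}. Conversely, $k_a=c_a^{\sigma/(1-\sigma)}$ makes every $\nu_{ab}$ zero.

(b) Suppose that contracts of order $p$ exist at every $\omega>0$. We show that $\|M(s)^{-1}\|_p\le C$ on $\re s>0$. We have $M(s)=s^{-1}J(s)\,(sJ(s)^{-1}+\mathcal L)$, where $\mathcal L=-L$ is the weighted Laplacian.

Near the origin we use a simple form of the sector inequality of \cite{LP95}. The derivative of $y\mapsto y^*$ in the direction $h$, multiplied by $h$, equals
\[
|y|^{p-2}|h|^2+(p-2)|y|^{p-4}\re(\bar yh)\,\bar yh .
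\]
This number lies in the sector $|\operatorname{Im}\zeta|\le(p-2)\re\zeta$. Integrating along a segment puts $(y-y')(y^*-y'^*)$ in the same sector, and hence also $\sum_i(\mathcal Ly)_iy_i^*$. Since $J_a(0)>0$, it follows for $\re s\ge0$ that
\[
\Big|\sum_i\big((sJ(0)^{-1}+\mathcal L)y\big)_iy_i^*\Big|\ge c|s|\,\|y\|_p^p .
\]
As $sJ(s)^{-1}=sJ(0)^{-1}+O(|s|^2)$, this bounds $M(s)^{-1}$ for small $s\ne0$ with $\re s\ge0$.

For large $s$ a Neumann series applies. On the rest of the imaginary axis, use Theorem~\ref{thm:complete}, complex conjugation and (F1). Thus $M^{-1}$ is uniformly bounded on the boundary of a half-annulus, and on the part of the right half-plane outside it. Now scale all weights continuously to zero. No zero of $\det M$ crosses this boundary, and at the end $M=I$. So there are no zeros inside, and the maximum principle gives the claimed bound.

For $p=2$ this proves Assumption~\ref{as:stab}, and Assumption~\ref{as:nondeg} is immediate. For general $p$ it gives $\alpha\le(1-\sigma^*)/2$. The reverse inequality follows from \eqref{eq:axis}.

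If some $|z_a|<1$, then \eqref{eq:angle} fails for $b=a$ with $u$ large and $\sigma$ near $1$. If all $|z_a|\ge1$, take $\varphi_a=-\arg z_a$. Then \eqref{eq:angle} holds for every $\sigma<1$ unless some $z_az_b=1$. That case is excluded by the contract of order two, since $y=1$ and $y'=z_a$ would make the left side of \eqref{eq:Q} zero.

(c) Let $p$ be admissible. The solution of $(s-\A)(\tilde x,y)=(r,r')$ is
\[
y=s^{-1}M^{-1}\big(r'+\tilde F(s-\tilde A)^{-1}r\big),\qquad\tilde x=(s-\tilde A)^{-1}(r-\tilde S\mathcal Ly).
\]
Hence $\|(s-\A)^{-1}\|_p\le C/|s|$ on $\re s>0$. A Neumann series extends this bound to a larger sector, and integration along its boundary gives $\|\A^ke^{t\A}\|_p\le C_kt^{-k}$, as in \cite[Section~II.4]{EN00}. Since $\A$ is uniformly bounded, $t$ may be replaced by $1+t$ on the right.

The frequency $f$ is the $y$-component of $\A\x$. For a step, $\A\x=(e^{t\A}-I)\G v$. With secondary control, $\G=\A\G'$ for $\G'v=(\tilde A^{-1}\tilde Gv,0)$. Then $\A\x$ is the convolution of $\G'v$ with the integrable kernel $\A^2e^{t\A}$. In both cases $\|f(t)\|_p\le CN^{1/p}$ for all $t$.
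\end{proof}

\section{Data of the New England Area}\label{app:nets}

In the matrix $A_1$ of Area~1 in the appendix of \cite{WLS23}, the imported power is $w=-6.28x_4$ and the frequency is $f=2.05x_5$. The entry $0.93$ in the equation for $x_4$ gives $2.05\kappa=6.28\cdot0.93=5.8404$. The three governor--turbine chains have transfer functions
\[
t_k(s)=\frac1{(1+s/a_k)(1+s/b_k)},
\]
with $(a_k,b_k)=(12.5,2.5)$, $(16.67,2.78)$ and $(14.29,2.38)$. Put
\[
Q_1=0.65(t_1+t_2)+0.61t_3,\qquad Q_2=0.09(t_1+t_2)+0.05t_3 .
\]
Eliminating the states gives $J=2.05\,sQ_4/Q_3$ and $H=-2.05/Q_3$, where
\[
Q_3=s^2+(0.09+Q_1)s+2.08Q_2,\qquad Q_4=1+Q_2/s-Q_2/6.28 .
\]
At $s=3\ii$, to four decimals,
\begin{align*}
Q_1&=0.5797-1.0608\,\ii,& Q_2&=0.0709-0.1281\,\ii,\\
Q_3&=-5.6702+1.7425\,\ii,& Q_4&=0.9460-0.0032\,\ii .
\end{align*}
So $3\ii$ is regular, and $z=1+Q_3/(5.8404\,Q_4)\approx-0.0273+0.3119\,\ii$. Since $z$ is not real, a contract of order two exists there.

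Take $\sigma=0.46$ and $\cosh u=2$. Then $\cosh\sigma u>1.18$ and $\sinh\sigma u>0.64$, so
\[
\Big(\frac{2\re z}{\cosh\sigma u}\Big)^2+\Big(\frac{2\operatorname{Im}z}{\sinh\sigma u}\Big)^2<0.96 .
\]
By the Cauchy--Schwarz inequality, $4\,(\re(e^{\ii\varphi}z))^2<\sinh^2(\sigma u)+\cos^2\varphi$ for every $\varphi$. Hence \eqref{eq:angle} fails, and $\alpha(3\ii)\ge0.27$.

With a single type, $M(s)$ is normal, with eigenvalues $1+\mu P(s)$ for some $\mu\in[0,2\kappa]$. Every such $\mu$ occurs in a two-area network. So Assumption~\ref{as:stab} holds unless a network of at most two areas has an eigenvalue with positive real part. When it holds, \eqref{eq:axis} gives $\alpha\ge0.27$.

\end{document}
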